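\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}^2}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Exact Growth Rate of the Steady-State Kalman Filtering Error under Mismatched Noise Variances}
\author{Claude}
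\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how badly a steady-state Kalman filter can perform when its noise variances are wrong by arbitrarily large factors. The system is discrete-time, linear and time-invariant, and satisfies the usual conditions for a stabilizing Riccati solution. It is driven by finitely many noise channels with known directions, the main example being diagonal process and measurement covariances. First, we attach to the system an integer $m$: the length of the longest Jordan chain of an invariant zero on the unit circle, among all invertible square subsystems. We prove that the actual error is bounded over all positive nominal variances if and only if $m=0$, which holds for almost every system, stable or not. Next, for $m\geq1$, we prove that the worst actual error at mismatch ratio $\kappa$ has exact order $\kappa^{1-1/(2m)}$. We deduce that the Riccati solution is H\"older continuous up to zero variances with the sharp exponent $1/(2m)$, and Lipschitz when $m=0$. Finally, we obtain the same growth law for consensus-based distributed filtering with diagonal nominal covariances and measurement rows drawn from a fixed finite set.
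\end{abstract}

\section{Introduction}

The Kalman filter is the basic tool for state estimation, both with a single sensor and in sensor networks. Its gain is computed from noise variances that are seldom known. In practice they are tuned, and the nominal values may differ from the actual ones by orders of magnitude.

Distributed estimation adds a second source of mismatch. In the consensus-on-measurement distributed filter (CMDF) \cite{olfati,battistelli}, a node that performs finitely many fusion steps multiplies the precision of each sensor by a consensus weight. Qian et al. \cite{qian} interpreted this as a mismatch of the measurement covariance, and proved that its effect decays exponentially with the fusion step. Before consensus is approached, however, the weight of a distant sensor can be exponentially small. Large mismatch therefore occurs even with an exact model.

Filters with incorrect covariances have been studied since the work of Heffes \cite{heffes} and Fitzgerald \cite{fitzgerald}. Toda and Patel \cite{toda} bounded the error in terms of the modeling errors, Sangsuk-Iam and Bullock \cite{sangsuk} gave conditions for convergence and divergence, and Ge et al. \cite{ge} compared the ideal, computed and true errors. The starting point of the present paper is the work of Lyu et al. \cite{lyu} on CMDF. They ordered three performance indices, proved convergence to a steady state, and bounded the actual error through the nominal index and the covariance deviations. The coefficients in their bound depend on the mismatched filter itself, so the behavior for large deviations is left open. An elementary comparison shows that the error grows at most linearly in the mismatch ratio (Remark~\ref{rem:linear}). We know of no better rate for general systems.

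The difficulty is that large mismatch drives the Riccati equation toward singular limits. Limits with one small parameter are the subject of cheap control \cite{kwakernaak,francis}. Fractional powers are familiar from the perturbation of unit-circle eigenvalues in Riccati theory \cite{lancaster}, and from the explicit tracking filters for integrator chains \cite{kalata}. Here all the variances may degenerate at unrelated rates, and the estimates must be uniform. Jadbabaie et al. \cite{jadbabaie} obtained uniform sensitivity bounds for the dual control problem, but over convex combinations of positive definite weights, which excludes these limits.

For static least squares, a uniform result is known. Stewart \cite{stewart}, Todd \cite{todd}, and Ben-Tal and Teboulle \cite{bental} showed that weighted projections are bounded over all positive diagonal weights. Antezana et al. \cite{antezana} characterized this property in infinite dimensions and found it very restrictive. Their setting would allow the variances to change arbitrarily with time. With constant variances, the static theorem applies to the noncausal smoother one frequency at a time. It does not apply in this way to the filter, because causality couples the frequencies.

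This paper solves the causal problem for a system with fixed noise directions that satisfies the standard Assumption~\ref{ass:main}. The answer depends on one integer $m$, defined through the unit-circle zeros of the square subsystems. The contributions are as follows:
\begin{enumerate}
\item The actual steady-state error is bounded over all nominal variances if and only if $m=0$. The same condition is equivalent to a uniform stability margin (\textbf{Theorem~\ref{thm:bounded}}).

\item If $m\geq1$, the worst error at mismatch ratio $\kappa$ has exact order $\kappa^{1-1/(2m)}$ (\textbf{Theorem~\ref{thm:rate}}). Hence the only growth exponents in state dimension $n$ are
\[
0,\ \tfrac12,\ \tfrac34,\ \tfrac56,\ \ldots,\ 1-\tfrac1{2n}.
\]
The proof writes the causal projection as a polynomial in a corrected noncausal one, and controls the interaction of the scales by potentials on a valuated matroid (\textbf{Propositions~\ref{prop:poly} and \ref{prop:potential}}).

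\item The Riccati solution has the exact H\"older exponent $1/(2m)$ on the unit cube of variances, and is Lipschitz if $m=0$ (\textbf{Theorem~\ref{thm:holder}}). The growth law also holds for CMDF with diagonal nominal covariances and finitely many kinds of measurement rows (\textbf{Theorem~\ref{thm:cmdf}}).
\end{enumerate}

Section~\ref{sec:pre} collects the tools and states the problem. Section~\ref{sec:indices} defines the performance indices and the integer $m$. Section~\ref{sec:freq} bounds the error in the frequency domain, and Section~\ref{sec:worst} derives the main theorems. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\textit{Notations}: $\DD$ is the open unit disc, $\TT$ is the unit circle, and $\int$ without limits is the mean over $\TT$. Distances on $\TT$ are arc lengths. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote norms of functions on $\TT$. $\HH$ is the Hardy space of scalar or vector functions, and $P_+$ is the orthogonal projection of $L^2(\TT)$ onto it. $\cM f(\zeta)$ is the supremum of the means of $|f|$ over arcs centered at $\zeta$. The transpose and adjoint of $X$ are $X^T$ and $X^*$. We write $[p]=\{1,\ldots,p\}$. For $S\subset[p]$, $1_S$ is its indicator vector, $\beta(S)=\sum_{a\in S}\beta_a$, and $S-a+b=(S\setminus\{a\})\cup\{b\}$. On a matrix, the subscript $S$ keeps the rows or columns that belong to the noise channels in $S$. Positive constants $c$ and $C$ may change from line to line. They may depend on the system, but never on the nominal variances.

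\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Matroid Theory}\label{sec:matroid}

Let $\cB$ be a nonempty family of $q$-element subsets of $[p]$, called bases. Let $\mu$ be an integer function on $\cB$, extended by $+\infty$ to other sets. It is a \emph{valuated matroid} \cite{dress} if, for all $S,S'\in\cB$ and $b\in S'\setminus S$, some $a\in S\setminus S'$ satisfies
\begin{equation}\label{eq:exchange}
\mu(S-a+b)+\mu(S'-b+a)\leq\mu(S)+\mu(S').
\end{equation}
For $\beta\in\RR^p$, let $\cO(\beta)$ be the set of bases that minimize the cost $\beta(S)+\mu(S)$. By \eqref{eq:exchange}, these are the bases of a matroid. We call its connected components the \emph{classes} of $\beta$.

Two standard facts are used \cite[Ch.~4]{oxley}. A matroid is the direct sum of its components. Distinct elements $a,b$ lie in the same component if and only if two of its bases have symmetric difference $\{a,b\}$.

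\subsection{Some Useful Lemmas}

\begin{lemma}\label{lem:stewart}
\cite{stewart,todd,bental} If a complex matrix $V$ has full column rank, then $V(V^*\Gamma V)^{-1}V^*\Gamma$ is bounded over all positive definite diagonal matrices $\Gamma$ (for complex entries, see \cite[Thm.~3.1]{antezana}).
\end{lemma}

\begin{lemma}\label{lem:fejer}
(Matrix Fej\'er--Riesz Theorem \cite{rosenblum}) If a polynomial matrix $A$ has full column rank on $\TT$, there is a square polynomial matrix $\Delta$, invertible on $\DD\cup\TT$, with $A^*A=\Delta^*\Delta$ on $\TT$.
\end{lemma}

\begin{lemma}\label{lem:corona}
(Corona Theorem \cite{carleson}) Let $f_1,\ldots,f_k$ be analytic in $\DD$, with $|f_j|\leq1$ and $\sum_j|f_j|^2\geq\delta>0$. Then $\sum_jh_jf_j=1$ for some analytic functions $h_j$ bounded by a constant that depends only on $k$ and $\delta$.
\end{lemma}

\begin{lemma}\label{lem:riesz}
If a scalar rational function $f$ has degree at most $d$ and no pole on $\TT$, then $|P_+f|\leq C_d\,\cM f$ on $\TT$, where $C_d$ depends only on $d$.
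\end{lemma}

Appendix~\ref{app:riesz} proves Lemma~\ref{lem:riesz}. Bounds of this kind in the supremum norm go back to Gonchar and Grigoryan \cite{gonchar}.

\subsection{Problem Statement}

The system is
\begin{equation}\label{eq:system}
x_{k+1}=Fx_k+B\xi_k,\qquad y_k=Hx_k+D\xi_k,
\end{equation}
with $x_k\in\RR^n$ and $y_k\in\RR^q$. The noise $\xi_k\in\RR^p$ is white, has mean zero, and has a fixed actual covariance $\Xi>0$. Its components are the \emph{channels}. The filter knows $F,B,H,D$, but uses the nominal covariance
\[
W=\diag(r_1,\ldots,r_p),\qquad r\in(0,\infty)^p.
\]
The \emph{mismatch ratio} is $\kappa(r)=\max_ar_a/\min_ar_a$. If the channels are scaled to unit actual variance, $r_a$ is the factor by which the $a$-th variance is misjudged.

The \emph{diagonal case} is $B=[I\ \,0]$, $D=[0\ \,I]$. Then $W=\diag(Q^u,R^u)$ consists of arbitrary positive diagonal process and measurement covariances. The general model also permits singular process noise and correlated noises.

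\begin{assumption}\label{ass:main}
The pair $(F,H)$ is detectable, $DD^T>0$, and
$\left[\begin{smallmatrix}zI-F&-B\\H&D\end{smallmatrix}\right]$
has full row rank for every $z\in\TT$.
\end{assumption}

In the diagonal case this is just detectability. Assumption~\ref{ass:main} is in force throughout. We address three questions:
\begin{enumerate}
\item For which systems is the actual steady-state error bounded over all $r$?
\item For the other systems, how fast does the worst error grow with $\kappa(r)$?
\item What follows for the nominal index and for CMDF?
\end{enumerate}

\section{Performance Evaluation Indices}\label{sec:indices}

\subsection{Nominal Index and Estimation Error Covariance}

For a gain $K$, write $F_K=F-KH$ and $B_K=B-KD$. The gain is stabilizing if $F_K$ is Schur stable. The estimator $\hat x_{k+1}=F\hat x_k+K(y_k-H\hat x_k)$ has error $e_{k+1}=F_Ke_k+B_K\xi_k$. Under Assumption~\ref{ass:main}, the Riccati equation
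\begin{equation}\label{eq:dare}
\begin{aligned}
\bar\Sigma^f&=F_K\bar\Sigma^fF_K^T+B_KWB_K^T,\\
K&=(F\bar\Sigma^fH^T+BWD^T)\Omega^{-1},\\
\Omega&=H\bar\Sigma^fH^T+DWD^T
\end{aligned}
\end{equation}
has a unique stabilizing solution for every $r$ \cite[App.~E]{kailath}. Following \cite{lyu}, we call $\bar\Sigma^f(r)$ the nominal index. The actual error covariance $\bar\Sigma^t(r)$ of the gain $K=K(r)$ solves
\begin{equation}\label{eq:dle}
\bar\Sigma^t=F_K\bar\Sigma^tF_K^T+B_K\Xi B_K^T.
\end{equation}
As in the steady-state analysis of \cite{lyu}, both matrices refer to the one-step prediction. The worst-case error is
\[
\mathcal E(\kappa)=\sup\{\Tr\bar\Sigma^t(r):\kappa(r)\leq\kappa\}.
\]
Multiplying $r$ by a positive number changes neither $K$ nor $\bar\Sigma^t$. When studying them, we may thus assume $\max_ar_a=1$.

\subsection{The Zero Index}

For a set $S$ of $q$ channels, the square subsystem from these channels to $y$ has the system matrix
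\[
\cR_S(z)=\begin{bmatrix}zI-F&-B_S\\H&D_S\end{bmatrix}.
\]
Let $\cB$ consist of the sets $S$ with $\det\cR_S\not\equiv0$.

\begin{definition}
The \emph{zero index} $m$ is the largest order of a pole on $\TT$ of $\cR_S^{-1}$, over $S\in\cB$. If there is no such pole, $m=0$. We put $\alpha=1$ if $m=0$, and $\alpha=1/(2m)$ otherwise.
\end{definition}

Equivalently, $m$ is the length of the longest Jordan chain of a unit-circle invariant zero of one of these subsystems. Since $\deg\det\cR_S\leq n$, one has $m\leq n$.

\begin{remark}\label{rem:hautus}
In the diagonal case, deleting identity blocks reduces the matrices $\cR_S$ to the $n\times n$ submatrices of
$\left[\begin{smallmatrix}zI-F\\H\end{smallmatrix}\right]$.
Detectability requires that, at each point of $\TT$, some maximal minor of this matrix be nonzero. The condition $m=0$ requires this of every maximal minor that is not identically zero.
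\end{remark}

\begin{remark}\label{rem:generic}
Replacing $(F,B)$ by $(tF,tB)$ multiplies all the zeros by $t$. Only finitely many $t>0$ place a zero on $\TT$. By Fubini's theorem, $m=0$ for almost every system. In the diagonal case, scaling $B$ alone does not move the zeros, so $m=0$ for almost every pair $(F,H)$.
\end{remark}

\subsection{Frequency-Domain Forms}

Let $\zeta=1/z$ be the delay. For a stabilizing gain $K$, the transfer functions from $\xi_k$ to $e_{k+1}$ and to $y_k-H\hat x_k$ are
\[
G^K=(I-\zeta F_K)^{-1}B_K,\qquad E^K=D+\zeta HG^K.
\]
For $K=K(r)$ we write $G$ and $E$, and $G_a$ is the $a$-th column of $G$. Fix a stabilizing gain $K_0$, independent of $r$, and define
\[
A=\det(I-\zeta F_{K_0})\,(E^{K_0})^T,\qquad d_S=\det A_S.
\]
Thus $A$ is a $p\times q$ polynomial matrix. Put $r_S=\prod_{a\in S}r_a$. The next proposition collects standard facts in the form needed here.

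\begin{proposition}\label{prop:forms}
The following statements hold.
\begin{enumerate}
\item $A$ has full column rank on $\TT$, and $d_S\not\equiv0$ exactly when $S\in\cB$. The largest pole order on $\TT$ of the matrices $A_S^{-1}$ is $m$.
\item Each column $g$ of $G^T$ minimizes $\|W^{1/2}g\|_2$ over $g^0+A\HH$, where $g^0$ is the corresponding column of $(G^{K_0})^T$.
\item $\bar\Sigma^t=\int G\Xi G^*$. For every stabilizing $K'$,
\begin{equation}\label{eq:optimal}
\bar\Sigma^f=\int GWG^*\leq\int G^{K'}W(G^{K'})^*.
\end{equation}
\item On $\TT$, $E=\Lambda A^T$ with $\Lambda$ invertible, $EWE^*=\Omega$, and
\begin{equation}\label{eq:char}
\det\Omega\,|\det(zI-F_K)|^2=\sum_{S\in\cB}r_S|\det\cR_S(z)|^2.
\end{equation}
\end{enumerate}
\end{proposition}

Appendix~\ref{app:forms} proves this proposition.

\begin{remark}\label{rem:linear}
If $\max_ar_a=1$, then \eqref{eq:optimal} with $K'=K_0$ gives $\bar\Sigma^f\leq CI$. Hence $\bar\Sigma^t\leq\|\Xi\|\kappa(r)\bar\Sigma^f\leq C\kappa(r)I$. This is the linear bound mentioned in the Introduction.
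\end{remark}

\section{Analysis of the Error Transfer Function}\label{sec:freq}

In this section $r\in(0,1]^p$ and $\lambda_a=-\frac12\log r_a\geq0$.

\subsection{Relation Between the Causal and Noncausal Projections}

Put $A_r=W^{1/2}A$ and $\cK=A_r\HH$. Let $\Pi$ be the orthogonal projection of $\HH$ onto $\cK$. By Proposition~\ref{prop:forms},
\begin{equation}\label{eq:proj}
W^{1/2}g=(I-\Pi)W^{1/2}g^0.
\end{equation}
The noncausal counterpart of $\Pi$ is multiplication by
\[
P(\zeta)=A_r(A_r^*A_r)^{-1}A_r^*,\qquad\zeta\in\TT.
\]
A correction is needed for the zeros of the minors inside the disc. For $S\in\cB$, write $d_S=\psi_So_S$, where $\psi_S$ is a finite Blaschke product and $o_S$ is a polynomial without zeros in $\DD$. Put $\psi=\prod_{S\in\cB}\psi_S$. Let $J$ be the orthogonal projection of $\HH$ onto $(\cK+\psi\HH)^\perp$, and define
\[
Z=I-P_+P+J\quad\text{on }\HH.
\]

\begin{proposition}\label{prop:poly}
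There is a polynomial $\varphi$, depending on $r$, whose degree and coefficients are bounded by $C$ and for which $\Pi=\varphi(Z)$. Moreover, for every $u\in\HH$, the function $Ju$ is rational of degree at most $C$, and on $\TT$
\begin{equation}\label{eq:J}
|(Ju)_a|\leq C\sum_be^{-|\lambda_a-\lambda_b|}\|u_b\|_1.
\end{equation}
\end{proposition}

Appendix~\ref{app:poly} proves this proposition.

\begin{remark}
Every estimate preserved by $Z$ is thus inherited by the filter. Transferring off-diagonal decay through polynomials is a familiar device for band matrices \cite{demko}. The point here is that the bounds on $\varphi$ remain uniform when the closed-loop poles approach $\TT$.
\end{remark}

\subsection{Relations Among the Channels}

Near a unit-circle zero, the largest minor of $A_r$ changes with the distance $e^{-\tau}$ to that zero. Each change couples two channels, and causality chains these couplings across scales. The next result shows that an entire chain is governed by the same constant $m$ as a single exchange.

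\begin{proposition}\label{prop:potential}
Let $\mu$ be a valuated matroid on $\cB$ such that $|\mu(S)-\mu(S')|\leq m$ whenever $S,S'\in\cB$ differ by one exchange. Let $\lambda\in\RR^p$ and $c_\tau(S)=\lambda(S)+\tau\mu(S)$. There are functions $V_1,\ldots,V_p$ on $[0,\infty)$ with these properties.
\begin{enumerate}
\item $V_a(0)=\lambda_a$, and $0\leq V_a(\tau')-V_a(\tau)\leq m(\tau'-\tau)$ for $\tau\leq\tau'$.
\item If $S$ minimizes $c_\tau$ over $\cB$, $a\in S$, $b\notin S$, and $S'=S-a+b\in\cB$, then
\[
|V_a(\tau)-V_b(\tau)|\leq c_\tau(S')-c_\tau(S).
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{app:potential} proves this proposition.

\subsection{Upper and Lower Bounds}

Let $\cZ$ be the finite set of zeros on $\TT$ of the polynomials $d_S$, $S\in\cB$. It is empty exactly when $m=0$.

\begin{proposition}\label{prop:upper}
Let $r\in(0,1]^p$. If $m=0$, then $\|G\|_\infty\leq C$. If $m\geq1$, then for every channel $a$ and $\zeta\in\TT\setminus\cZ$,
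\begin{equation}\label{eq:pointwise}
|G_a(\zeta)|\leq\frac{C}{\sqrt{r_a}}\min\Big\{1,\Big(\frac{r_a^{\alpha}}{\dist(\zeta,\cZ)}\Big)^{3/4}\Big\}.
\end{equation}
In both cases,
\begin{equation}\label{eq:channel}
\|G_a\|_2^2\leq Cr_a^{\alpha-1}.
\end{equation}
\end{proposition}

Appendix~\ref{app:upper} proves this proposition.

\begin{proposition}\label{prop:lower}
Let $m\geq1$, and let $S\in\cB$ attain the zero index. Define $r(\varepsilon)$ by $r_a=1$ for $a\in S$ and $r_a=\varepsilon$ otherwise. For all sufficiently small $\varepsilon>0$, the resulting filter satisfies
\[
\Omega\geq cI,\qquad\sum_{a\notin S}\|G_a\|_2^2\geq c\,\varepsilon^{\alpha-1}.
\]
\end{proposition}

Appendix~\ref{app:lower} proves this proposition.

\section{Worst-Case Performance Analysis}\label{sec:worst}

\subsection{The Estimation Error Covariance}

\begin{theorem}\label{thm:bounded}
Under Assumption~\ref{ass:main}, the following are equivalent. All suprema are over $r\in(0,\infty)^p$.
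\begin{enumerate}
\item $m=0$.
\item $\sup_r\Tr\bar\Sigma^t(r)<\infty$.
\item $\sup_r\|G\|_\infty<\infty$.
\item $\sup_r\rho(F-K(r)H)<1$, where $\rho$ is the spectral radius.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass:main}, if $m\geq1$, there are constants $c,C>0$, depending only on $F,B,H,D$ and $\Xi$, such that
\begin{equation}\label{eq:rate}
c\,\kappa^{1-\frac1{2m}}\leq\mathcal E(\kappa)\leq C\,\kappa^{1-\frac1{2m}}
\end{equation}
for all sufficiently large $\kappa$. The upper bound holds for every $\kappa\geq1$.
\end{theorem}

Appendix~\ref{app:main} proves both theorems.

\begin{remark}
By Remark~\ref{rem:generic}, for almost every system no choice of variances can push the actual error above a fixed level. This includes unstable and nonminimum-phase systems. Item 3 extends the conclusion to colored actual noise with bounded spectral density. For every other system the worst error grows at least like $\sqrt\kappa$, but never linearly. Variances with only two distinct values already attain the worst order.
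\end{remark}

\subsection{The Nominal Index}

\begin{theorem}\label{thm:holder}
Under Assumption~\ref{ass:main},
\[
\|\bar\Sigma^f(r)-\bar\Sigma^f(r')\|\leq C\max_a|r_a-r'_a|^{\alpha}
\]
for all $r,r'\in(0,1]^p$. If $m\geq1$, this fails for every exponent larger than $\alpha=1/(2m)$.
\end{theorem}

Appendix~\ref{app:holder} proves this theorem.

\begin{remark}
Consequently $\bar\Sigma^f$ extends to the closed cube $[0,1]^p$ with the same modulus of continuity. This includes faces on which $\Omega$ is singular and \eqref{eq:dare} is not defined.
\end{remark}

\subsection{The Distributed Filter}

Consider the setting of \cite{lyu}: $x_{k+1}=Fx_k+\omega_k$ and $y_{j,k}=H_jx_k+\nu_{j,k}$ for $j=1,\ldots,N$. The noises are white and mutually uncorrelated, with positive definite covariances. Let $l^{(L)}_{ij}\geq0$ be the entries of the $L$-th power of the consensus matrix. Node $i$ of CMDF predicts with $Q^u$. It then adds
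\[
\sum_jNl^{(L)}_{ij}H_j^T(R^u_j)^{-1}H_j,\quad
\sum_jNl^{(L)}_{ij}H_j^T(R^u_j)^{-1}y_{j,k}
\]
to its information matrix and its information vector.

Let $Q^u$ and all $R^u_j$ be positive diagonal. For a row vector $h$, let $w_{i,h}$ be the sum of $Nl^{(L)}_{ij}/[R^u_j]_{tt}$ over the pairs $(j,t)$ for which row $t$ of $H_j$ equals $h$. Stack the distinct rows with $w_{i,h}>0$ into $H^{[i]}$. Let $\kappa_i$ be the ratio of the largest to the smallest among the numbers $[Q^u]_{tt}$ and $1/w_{i,h}$, where $h$ runs over these rows.

\begin{theorem}\label{thm:cmdf}
Fix $F$, a finite set containing all rows of all $H_j$, and an upper bound on the actual noise variances. Suppose that the nominal covariances are positive diagonal and that $(F,H^{[i]})$ is detectable. Let $\alpha_i$ be the exponent $\alpha$ of this pair in the diagonal case. Then
\[
\Tr\bar\Sigma^t_i\leq C\kappa_i^{1-\alpha_i},
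\]
where $C$ does not depend on $N$, the graph, the consensus weights, $L$, $i$, or the nominal covariances. If $\alpha_i<1$, then for each fixed network, node and $L$, this order is attained by diagonal nominal covariances with $\kappa_i\to\infty$.
\end{theorem}

Appendix~\ref{app:cmdf} proves this theorem.

\section{Examples}\label{sec:examples}

The examples are worked out by hand. The first three belong to the diagonal case.

\begin{example}
Take the scalar system simulated in \cite{lyu}, with one sensor: $F=2$, $H=1$ and $\Xi=10I$. The minors in Remark~\ref{rem:hautus} are $z-2$ and $1$, so $m=0$. Indeed, the pole $f=2-K$ ranges over $(0,1/2)$, and
\[
\bar\Sigma^t=10\,\frac{1+(2-f)^2}{1-f^2}<50.
\]
The optimal value is $10(2+\sqrt5)$. No tuning increases the error by as much as $19\%$.
\end{example}

\begin{example}
Let $F$ be the upper Jordan block of size $n$ with eigenvalue $1$, and measure the first state. Then $m=n$. The random-walk, constant-velocity and constant-acceleration models have worst errors of order $\kappa^{1/2}$, $\kappa^{3/4}$ and $\kappa^{5/6}$. Adding sensors does not change these orders, because $zI-F$ remains one of the submatrices.
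\end{example}

\begin{example}
The eigenvalues of $F$ do not decide the question. Let $F$ be the lower shift matrix of size $n\geq2$, so that $F^n=0$. Let the row $H$ list the coefficients of $(1-\zeta)^{n-1}$. The transfer function from the first process channel to $y$ is $\zeta(1-\zeta)^{n-1}$. The minor $\det(zI-F)=z^n$ has no zero on $\TT$, and the others have degree at most $n-1$. Hence $m=n-1$. Although the system forgets its state in $n$ steps, the worst error has order $\kappa^{1-1/(2n-2)}$.
\end{example}

\begin{example}\label{ex:rotate}
The noise directions must be fixed. Let
$F=\left[\begin{smallmatrix}0&0\\I_2&0\end{smallmatrix}\right]$, $H=[I_2\ \,0]$ and $X=\diag(1,\varepsilon)$, and take
\[
Q^u=\diag(X^2,I_2),\qquad R^u=X\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}X.
\]
The lower block of the gain is $X^2(X^2+R^u)^{-1}$, and one of its entries is $-2/(15\varepsilon)$. The actual error is thus at least of order $\varepsilon^{-2}$, which is the order of the condition number of $\diag(Q^u,R^u)$. Yet $m=0$ for this pair, so its error is bounded over all diagonal tunings.
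\end{example}

\section{Conclusion}\label{sec:conclusion}

For fixed noise directions, the worst steady-state error of a mistuned Kalman filter is determined, up to constant factors, by the unit-circle zeros of the square subsystems. It is bounded when there are none, and otherwise has order $\kappa^{1-1/(2m)}$. The same integer gives the modulus of continuity of the Riccati solution and the growth law for CMDF. The constants depend on the system and have not been made explicit. The results do not cover the initial transient or time-varying variances, and Example~\ref{ex:rotate} shows that they do not extend to arbitrary nominal covariance matrices.

\appendices

\section{Proof of Lemma~\ref{lem:riesz}}\label{app:riesz}

Fix $\zeta\in\TT$ and put
\[
h(t)=f\Big(\zeta\frac{1-it}{1+it}\Big)-f\Big(\zeta\frac{1+it}{1-it}\Big).
\]
The integral formula for the conjugate function gives
\[
2P_+f(\zeta)=f(\zeta)+\int f+\frac i\pi\int_0^\infty\frac{h(t)\,dt}{t(1+t^2)}.
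\]
The first two terms and the integral over $[1,\infty)$ are bounded by an absolute constant times $\cM f(\zeta)$. So is each of the numbers
\[
s_k=\int_{2^{-k-1}}^{2^{-k}}|h(t)|\,\frac{dt}t,\qquad k\geq0.
\]
It remains to show that $\sum_ks_k\leq C_d\sup_ks_k$.

Assume $h\not\equiv0$. Since $h$ is odd and rational of degree at most $2d$, it has the form $c_0t\prod_j(t^2-a_j)^{\pm1}$ with at most $2d$ factors. Call $k$ exceptional if some $|a_j|^{1/2}$ lies in $[2^{-k-2},2^{-k+1}]$. At most $8d$ indices are exceptional, and the others form at most $8d+1$ runs of consecutive integers.

On the interval of $t$ covered by one run, each $|t^2-a_j|$ is within a factor $2$ of $t^2$ throughout, or within a factor $2$ of $|a_j|$ throughout. Hence $|h(t)|$ is within a factor $4^d$ of $c_1t^\ell$, for some $c_1>0$ and some odd integer $\ell$. As $\ell\neq0$, the numbers $s_k$ in the run are comparable to a geometric sequence with ratio at least $2$ or at most $1/2$. Their sum is at most $C_d\sup_ks_k$.

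\section{Proof of Proposition~\ref{prop:forms}}\label{app:forms}

Item 1): Adding $K$ times the second block row of $\cR_S$ to the first gives
\[
\begin{bmatrix}zI-F_K&-(B_K)_S\\H&D_S\end{bmatrix}.
\]
If $K$ is stabilizing, the upper left block is invertible near $\TT$, and its Schur complement is $E^K_S(1/z)$. Thus $\cR_S$ is equivalent to $\diag(I,E^K_S)$ through factors that are analytic and invertible near $\TT$, and
\begin{equation}\label{eq:schur}
\det\cR_S(z)=\det(zI-F_K)\det E^K_S(1/z).
\end{equation}
The same reduction with all $p$ channels shows that $E^K$ has full row rank on $\TT$. Take $K=K_0$.

Items 2) and 3): For stabilizing gains $K$ and $K'$, multiplication by $I-\zeta F_K$ verifies that
\begin{equation}\label{eq:twogains}
G^K-G^{K'}=(I-\zeta F_K)^{-1}(K'-K)E^{K'}.
\end{equation}
So each of $E^K$ and $E^{K'}$ is a stable rational matrix times the other. Hence $(E^K)^T\HH=A\HH$ for every stabilizing $K$, and the columns of $(G^K-G^{K'})^T$ lie in this space.

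The integral formulas for $\bar\Sigma^f$ and $\bar\Sigma^t$ follow from \eqref{eq:dare}, \eqref{eq:dle} and Parseval's identity. For $K=K(r)$, equation \eqref{eq:dare} gives $F_K\bar\Sigma^fH^T+B_KWD^T=0$. Thus, if the noise had covariance $W$, the stationary error $e_{k+1}$ would be uncorrelated with $He_k+D\xi_k$. By the error recursion it would also be uncorrelated with $He_j+D\xi_j$ for all $j<k$. This says that the columns of $W^{1/2}G^T$ are orthogonal to $W^{1/2}E^T\HH=W^{1/2}A\HH$. Item 2) and \eqref{eq:optimal} follow.

Item 4): The same orthogonality makes $He_k+D\xi_k$ white with covariance $\Omega$, so $EWE^*=\Omega$. By \eqref{eq:twogains}, $E=\Lambda A^T$, and $\Lambda$ is invertible on $\TT$ because $E$ has full row rank. Finally, apply the Cauchy--Binet formula to $\det(EWE^*)$ and use \eqref{eq:schur}.

\section{Proof of Proposition~\ref{prop:poly}}\label{app:poly}

By Lemma~\ref{lem:fejer}, $A_r=\Theta\Delta$, where $\Delta$ is invertible on $\DD\cup\TT$, $\Theta$ is analytic there, and $\Theta^*\Theta=I$ on $\TT$. Thus $\cK=\Theta\HH$ is closed and $P=\Theta\Theta^*$. The space $\cK+\psi\HH$ is also closed, since $\psi\HH$ is closed and has finite codimension.

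\emph{Step 1: A uniform corona condition.} Put $\chi=\det\Delta$ and $f_S=r_S^{1/2}o_S/\chi$. Then $\det\Theta_S=\psi_Sf_S$. By the Cauchy--Binet formula, $\sum_S|f_S|^2=1$ on $\TT$, so $|f_S|\leq1$ in $\DD$.

Let $d$ bound the degrees of the $o_S$. Fix $w\in\DD$. For $|a|\geq1$ and $\zeta\in\TT$,
\[
\frac{|\zeta-a|}{|w-a|}\leq1+\frac{|\zeta-w|}{1-|w|}\leq\frac{2|1-\bar w\zeta|}{1-|w|}.
\]
Applying this to the roots of each $o_S$ gives, on $\TT$,
\[
\frac{|\chi(\zeta)|}{|1-\bar w\zeta|^d}\leq\Big(\frac2{1-|w|}\Big)^d\Big(\sum_Sr_S|o_S(w)|^2\Big)^{1/2}.
\]
By the maximum principle this also holds at $\zeta=w$. Therefore $\sum_S|f_S(w)|^2\geq16^{-d}$.

Lemma~\ref{lem:corona} gives analytic $h_S$ with $\sum_Sh_Sf_S=1$ and $|h_S|\leq C$. Let $I_S$ consist of the rows of the $p\times p$ identity indexed by $S$. Then
\[
Y=\sum_{S\in\cB}h_S\frac{\psi}{\psi_S}\adj(\Theta_S)\,I_S
\]
is analytic and satisfies $Y\Theta=\psi I$ and $\|Y\|_\infty\leq C$.

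\emph{Step 2: A uniform spectral gap.} The operator $Z$ is self-adjoint, and
\[
\langle Zu,u\rangle=\|(I-P)u\|_2^2+\|Ju\|_2^2.
\]
Hence $0\leq Z\leq2I$, and $Z$ vanishes on $\cK$. Given $u\in\HH$, write $u-Ju=\Theta h+\psi f$ with $h,f\in\HH$. Since $(\psi I-\Theta Y)\Theta=0$,
\[
u-Ju-\Theta(h+Yf)=(\psi I-\Theta Y)(I-P)f.
\]
Also $\|(I-P)f\|_2=\|(I-P)(u-Ju)\|_2$. It follows that
\[
\|(I-\Pi)u\|_2\leq C\big(\|(I-P)u\|_2+\|Ju\|_2\big).
\]
So $\ker Z=\cK$, and the spectrum of $Z$ lies in $\{0\}\cup[c,2]$.

\emph{Step 3: The polynomial.} Because $\bar\zeta=1/\zeta$ on $\TT$, the entries of $P$ are rational of degree at most $C$. They have a common denominator $\delta$ of degree at most $C$ with no zero on $\TT$. If $u\in\delta\HH$, then $Pu\in\HH$, and so $(P_+P)^2u=P_+Pu$. The codimension of $\delta\HH$ and the rank of $J$ are at most $C$. Hence $Z^2-Z$ has rank at most $C$, and the spectrum of $Z$ has at most $C$ points. If $s_1,\ldots,s_k\in[c,2]$ are the nonzero ones, the spectral theorem gives
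\[
\Pi=\prod_{j=1}^k(I-Z/s_j).
\]

\emph{Step 4: The bound on $J$.} Let $\mathcal N$ be the orthogonal complement of $\psi\HH$ in the scalar space $\HH$. It is a fixed finite-dimensional space of rational functions that are bounded on $\TT$. The range of $J$ is $W^{-1/2}\mathcal F$, where $\mathcal F=(A\HH+\psi\HH)^\perp\subset\mathcal N^p$ does not depend on $r$.

Choose an orthonormal basis of $\mathcal N$. Then $W$ acts diagonally on $\mathcal N^p$. Apply Lemma~\ref{lem:stewart} with $\Gamma=W^{-1}$ and the columns of $V$ forming a basis of $\mathcal F$. It gives $\|W^{1/2}JW^{-1/2}\|\leq C$. Since $J=J^*$, its blocks satisfy $\|J_{ab}\|\leq Ce^{-|\lambda_a-\lambda_b|}$. The inner products of $u_b$ with the basis functions of $\mathcal N$ are at most $C\|u_b\|_1$ in modulus, and \eqref{eq:J} follows.

\section{Proof of Proposition~\ref{prop:potential}}\label{app:potential}

We use the classes of Section~\ref{sec:matroid}. If $a\neq b$ lie in one class of $\beta$, two optimal bases differ by exchanging them. Therefore
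\begin{equation}\label{eq:integer}
\beta_a-\beta_b\in\{-m,\ldots,m\}.
\end{equation}

\emph{Step 1: Moving a class rigidly.} Let $\beta(t)$ be continuous on an interval, and let the differences between its coordinates in a nonempty set $\cC$ be constant. Suppose that $\cC$ is contained in a class for some $t$, and is a proper subset of a class for no $t$. We claim that $\cC$ is a class for every $t$, and that $|S\cap\cC|$ is the same for all $t$ and all $S\in\cO(\beta(t))$.

The set of $t$ at which $\cC$ is contained in a class is closed, because optimality of a basis is a closed condition. At such a $t$, the set $\cC$ is a class. So $\cO(\beta(t))$ is the direct sum of a connected matroid on $\cC$ and a matroid on its complement. For $t'$ near $t$, the optimal bases are the members of $\cO(\beta(t))$ that minimize $(\beta(t')-\beta(t))(S)$. This vector is constant on $\cC$, so the summand on $\cC$ is unchanged. The set is thus also open, and $|S\cap\cC|$ is locally constant. The claim follows.

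\emph{Step 2: Clusters.} A \emph{cluster of $a$ at $\beta$} is a pair $(\cC,\gamma)$ such that $a\in\cC$, $\gamma\leq\beta$ coordinatewise, $\gamma=\beta$ outside $\cC$, and $\cC$ is contained in a class of $\gamma+t1_\cC$ for some $t\geq0$. Its \emph{height} is $\max_{b\in\cC}\gamma_b$. It is \emph{saturated} if $\cC$ is a class of $\gamma+t1_\cC$ for every $t\geq0$.

Suppose that $\cC$ is a proper subset of a class $\cC'$ of $\gamma+t1_\cC$ for some $t\geq0$. Then $(\cC',\gamma-t1_{\cC'\setminus\cC})$ is a cluster of at least the same height. Repeating this and applying Step 1, we reach a saturated cluster. We may then add a nonnegative multiple of $1_\cC$ to $\gamma$ until $\gamma_b=\beta_b$ for some $b\in\cC$. By \eqref{eq:integer}, the height is now one of the finitely many numbers
\begin{equation}\label{eq:values}
\beta_b+j,\qquad b\in[p],\quad j\in\{0,\ldots,m\}.
\end{equation}
So the largest height $U_a(\beta)$ of a cluster of $a$ exists, has the form \eqref{eq:values}, and is attained by a saturated cluster. The cluster $(\{a\},\beta)$ and \eqref{eq:integer} give
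\begin{equation}\label{eq:Urange}
\beta_a\leq U_a(\beta)\leq\beta_a+m.
\end{equation}
All bases have the same size, so $U_a(\beta+s1_{[p]})=U_a(\beta)+s$.

\emph{Step 3: $U_a$ is monotone.} Let $\beta\leq\beta'$. Consider all pairs $(\cC,\gamma)$ such that $a\in\cC$, $\gamma\leq\beta'$, $\cC$ is contained in a class of $\gamma$, and $\max_{b\in\cC}\gamma_b\geq U_a(\beta)$. A highest saturated cluster at $\beta$ is such a pair. Choose a pair with $|\cC|$ largest, and raise the coordinates of $\gamma$ outside $\cC$ linearly to those of $\beta'$. By maximality, $\cC$ never becomes a proper subset of a class. By Step 1, the end point gives a cluster of $a$ at $\beta'$. Hence $U_a(\beta')\geq U_a(\beta)$. Together with the translation rule, this makes $U_a$ Lipschitz.

\emph{Step 4: $U_a(\beta)$ depends only on the class of $a$.} This is an exchange argument of the gross-substitutes type \cite{murota}. Let $(\cC,\gamma)$ be a saturated cluster at $\beta$, and put $k=\min_{S\in\cB}|S\cap\cC|$. For large $t$, all bases in $\cO(\gamma+t1_\cC)$ meet $\cC$ in $k$ elements. By Step 1 the same is true of $\cO(\gamma)$.

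Suppose that some $S\in\cO(\beta)$ has $|S\cap\cC|>k$. Choose $S'\in\cO(\gamma)$ with $|S\cap S'|$ largest. Since $|S'\setminus\cC|>|S\setminus\cC|$, there is $b\in S'\setminus(S\cup\cC)$. Let $a'\in S\setminus S'$ be given by \eqref{eq:exchange}. The $\beta$-cost of $S-a'+b$ plus the $\gamma$-cost of $S'-b+a'$ exceeds the sum of the two minimal costs by at most
\[
(\beta_b-\gamma_b)+(\gamma_{a'}-\beta_{a'})\leq0.
\]
Thus $S'-b+a'\in\cO(\gamma)$, contrary to the choice of $S'$.

So all bases in $\cO(\beta)$ meet $\cC$ in $k$ elements, and $\cC$ is a union of classes of $\beta$. A saturated cluster of $a$ is therefore a cluster of every element in the class of $a$. This proves the assertion.

\emph{Step 5: The potentials.} Define $V_a(\tau)=\tau U_a(\lambda/\tau)$ for $\tau>0$, and $V_a(0)=\lambda_a$. By Step 3 and \eqref{eq:Urange}, $V_a$ is continuous. By \eqref{eq:values}, it agrees at each $\tau$ with one of the finitely many affine functions $\lambda_b+j\tau$. It is therefore piecewise affine with slopes in $[0,m]$. This is Item 1).

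Item 2) is immediate for $\tau=0$. For $\tau>0$, put
\[
\beta=\frac\lambda\tau,\quad\sigma=\frac{c_\tau(S')-c_\tau(S)}\tau,\quad\beta'=\beta+\sigma1_{[p]\setminus S'}.
\]
Passing from $\beta$ to $\beta'$ leaves the cost of $S'$ unchanged. It raises the cost of $S$ by exactly $\sigma$, and that of every other basis by at least $\sigma$. So $S,S'\in\cO(\beta')$, and $a,b$ lie in one class of $\beta'$. Steps 3 and 4 give
\[
U_a(\beta)\leq U_a(\beta')=U_b(\beta')\leq U_b(\beta)+\sigma.
\]
The same chain holds with $a$ and $b$ interchanged. Multiply by $\tau$.

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\emph{Step 1: Potentials on the circle.} For $\zeta_0\in\cZ$, let $\mu(S)$ be the order of vanishing of $d_S$ at $\zeta_0$. For $b\in S'\setminus S$, the Grassmann--Pl\"ucker relation reads
\[
d_Sd_{S'}=\sum_{a\in S\setminus S'}\pm\,d_{S-a+b}\,d_{S'-b+a}.
\]
It implies \eqref{eq:exchange}, as observed in \cite{dress}. By Cramer's rule, $d_{S-a+b}/d_S$ is, up to sign, an entry of $AA_S^{-1}$. Its pole order is thus at most $m$. So Proposition~\ref{prop:potential} applies to $\mu$.

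Fix $\eta\in(0,1]$ such that the closed arcs of radius $\eta$ around the points of $\cZ$ are disjoint. For $\zeta\in\TT\setminus\cZ$ in the arc around $\zeta_0$, put $\tau=\log(\eta/\dist(\zeta,\zeta_0))$, and let $V_a=V_a(\tau)$ be the potentials belonging to $\zeta_0$. Outside the arcs, put $\tau=0$ and $V_a=\lambda_a$. If $m=0$, the latter convention applies on all of $\TT$. In every case, Item 2) of Proposition~\ref{prop:potential} holds, and
\[
c\,e^{-c_\tau(S)}\leq|\det(A_r)_S(\zeta)|\leq Ce^{-c_\tau(S)},\qquad S\in\cB.
\]

\emph{Step 2: Decay of $P$.} Fix $\zeta\notin\cZ$ and a minimizer $S$ of $c_\tau$. Put $X=A_r(A_r)_S^{-1}$, with columns indexed by $S$. Its rows in $S$ form the identity, and its other entries are ratios of minors. Hence
\[
|X_{ba}|\leq Ce^{-|V_a-V_b|}.
\]
By the triangle inequality, bounds of this form are preserved under adjoints and products. Since $I\leq X^*X\leq CI$, the Cayley--Hamilton theorem writes $(X^*X)^{-1}$ as a polynomial in $X^*X$ of degree less than $q$ with bounded coefficients. As $P=X(X^*X)^{-1}X^*$, we obtain
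\begin{equation}\label{eq:Pdecay}
|P_{ab}(\zeta)|\leq Ce^{-|V_a-V_b|}.
\end{equation}

\emph{Step 3: Majorants.} Put $\vartheta=1$ if $m=0$, and $\vartheta=3/(4m)$ otherwise. Define
\[
\phi_a(\zeta)=\exp\big(\vartheta\min\{0,\,m\tau-V_a\}\big).
\]
On each arc, $\log\phi_a$ is a nondecreasing function of $\tau$ with slope at most $3/4$. Everywhere $\phi_a\geq e^{-\vartheta\lambda_a}$, with equality outside the arcs. Since $\vartheta\leq1$,
\begin{equation}\label{eq:compare}
e^{-|V_a-V_b|}\phi_b\leq\phi_a.
\end{equation}

Let $\zeta,\zeta'\notin\cZ$. If $\zeta'$ is outside the arcs, then $\phi_a(\zeta')\leq\phi_a(\zeta)$. If $\zeta'$ is in the arc around $\zeta_0$, the slope bound gives
\begin{align*}
\frac{\phi_a(\zeta')}{\phi_a(\zeta)}
&\leq\max\Big\{1,\frac{\dist(\zeta,\zeta_0)}{\dist(\zeta',\zeta_0)}\Big\}^{3/4}\\
&\leq1+\Big(\frac{\dist(\zeta,\zeta')}{\dist(\zeta',\zeta_0)}\Big)^{3/4}.
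\end{align*}
The mean of $(s/\dist(\cdot,\zeta_0))^{3/4}$ over any arc of radius $s$ is at most $4$. Therefore
\begin{equation}\label{eq:A1}
\cM\phi_a\leq(1+4|\cZ|)\,\phi_a.
\end{equation}
Evaluating this outside the arcs gives $\|\phi_a\|_1\leq Ce^{-\vartheta\lambda_a}$.

\emph{Step 4: Invariance under $Z$.} Call $u\in\HH$ \emph{dominated} if its components are rational of bounded degree and $|u_a|\leq C\phi_a$, with bounds independent of $r$. We claim that $Zu$ is then dominated.

The function $Pu$ is rational of bounded degree and has no pole on $\TT$. By \eqref{eq:Pdecay} and \eqref{eq:compare}, $|(Pu)_a|\leq C\phi_a$. Lemma~\ref{lem:riesz} and \eqref{eq:A1} give $|(P_+Pu)_a|\leq C\phi_a$. The projection $P_+$ only removes the principal parts at poles in $\DD$, so it does not raise the degree. Finally, \eqref{eq:J} gives
\[
|(Ju)_a|\leq C\sum_be^{-|\lambda_a-\lambda_b|}e^{-\vartheta\lambda_b}\leq Ce^{-\vartheta\lambda_a}\leq C\phi_a.
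\]
This proves the claim.

\emph{Step 5: Conclusion.} The function $W^{1/2}g^0$ is dominated, because $e^{-\lambda_a}\leq e^{-\vartheta\lambda_a}$. By \eqref{eq:proj}, Proposition~\ref{prop:poly} and a bounded number of applications of Step 4, $W^{1/2}g$ is dominated too. Since $V_a\geq\lambda_a$,
\[
\sqrt{r_a}\,|G_a(\zeta)|\leq C\exp\big(\vartheta\min\{0,\,m\tau-\lambda_a\}\big).
\]
For $m=0$, the right side is $C\sqrt{r_a}$. For $m\geq1$, we have $e^{-\lambda_a/m}=r_a^\alpha$ and $e^\tau\leq C/\dist(\zeta,\cZ)$, which gives \eqref{eq:pointwise}. The square of the minimum in \eqref{eq:pointwise} has mean at most $Cr_a^\alpha$. This yields \eqref{eq:channel}.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Evaluate \eqref{eq:char} at a fixed $z\in\TT$ with $\det\cR_S(z)\neq0$. Since $r_S=1$ and $|\det(zI-F_K)|\leq2^n$, we get $\det\Omega\geq c$. Remark~\ref{rem:linear} gives $\Omega\leq CI$. Hence $\Omega\geq cI$.

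Let $\zeta_0\in\TT$ be a pole of order $m$ of $A_S^{-1}$, and put $S^c=[p]\setminus S$. Consider $\zeta\in\TT$ with $\dist(\zeta,\zeta_0)\leq\varepsilon^\alpha$. The smallest singular value of $A_S(\zeta)$ is at most $C\varepsilon^{m\alpha}=C\sqrt\varepsilon$. So some unit row vector $v$ has $|vA_S^T|\leq C\sqrt\varepsilon$. Since $A$ has full column rank on $\TT$, we have $|vA_{S^c}^T|\geq c$ for small $\varepsilon$.

Let $v'$ be the unit vector in the direction of $v\Lambda^{-1}$. Then $v'E$ is a multiple of $vA^T$, so $|v'E_S|\leq C\sqrt\varepsilon\,|v'E_{S^c}|$. Consequently
\[
c\leq v'\Omega(v')^*=|v'E_S|^2+\varepsilon|v'E_{S^c}|^2\leq C\varepsilon\|E_{S^c}(\zeta)\|^2.
\]
Because $E=D+\zeta HG$, it follows that $\|G_{S^c}(\zeta)\|^2\geq c/\varepsilon$ for small $\varepsilon$. Integrate over the arc, whose length is $2\varepsilon^\alpha$.

\section{Proof of Theorems~\ref{thm:bounded} and \ref{thm:rate}}\label{app:main}

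Normalize $\max_ar_a=1$, so that $r_a\geq1/\kappa(r)$. Since $\Xi>0$, the trace of $\bar\Sigma^t$ lies between two positive constant multiples of $\sum_a\|G_a\|_2^2$. In particular, \eqref{eq:channel} gives
\begin{equation}\label{eq:final}
\Tr\bar\Sigma^t(r)\leq C\|\Xi\|\,\kappa(r)^{1-\alpha},
\end{equation}
with $C$ independent of $\Xi$. Proposition~\ref{prop:lower} with $\varepsilon=1/\kappa$ gives the lower bound in \eqref{eq:rate}. This proves Theorem~\ref{thm:rate}.

In Theorem~\ref{thm:bounded}, Item 1) implies Item 3) by Proposition~\ref{prop:upper}. Item 3) implies Item 2) by Proposition~\ref{prop:forms}, and Item 2) implies Item 1) by Theorem~\ref{thm:rate}.

It remains to treat Item 4). If $m=0$, every $|\det\cR_S|$ with $S\in\cB$ lies in $[c,C]$ on $\TT$. By \eqref{eq:char}, the maximum of $|\det(zI-F_K)|$ on $\TT$ is at most $C$ times its minimum. The maximum is at least $1$, since the polynomial is monic. So the minimum is at least $c$. Each linear factor has modulus at most $2$ on $\TT$, and hence every eigenvalue of $F_K$ is at distance at least $2^{1-n}c$ from $\TT$.

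If $m\geq1$, take $S$ and $r(\varepsilon)$ from Proposition~\ref{prop:lower}, and let $z\in\TT$ be a zero of $\det\cR_S$. The right side of \eqref{eq:char} is at most $C\varepsilon$, while $\det\Omega\geq c$. Thus $\det(zI-F_K)\to0$, and $\rho(F_K)\to1$.

\section{Proof of Theorem~\ref{thm:holder}}\label{app:holder}

Write $\Gamma_a(r)=\int G_aG_a^*$. Applying \eqref{eq:optimal} at $r'$ with the gain $K(r)$ gives
\begin{equation}\label{eq:concave}
\bar\Sigma^f(r')-\bar\Sigma^f(r)\leq\sum_a(r'_a-r_a)\Gamma_a(r).
\end{equation}
In particular, $\bar\Sigma^f$ is nondecreasing in each $r_a$. Suppose that $r,r'\in(0,1]^p$ differ only in coordinate $a$, with $r_a<r'_a$. Apply \eqref{eq:concave} and \eqref{eq:channel} on finer and finer partitions of $[r_a,r'_a]$. This yields
\[
\|\bar\Sigma^f(r')-\bar\Sigma^f(r)\|\leq C\int_{r_a}^{r'_a}s^{\alpha-1}ds\leq C(r'_a-r_a)^\alpha.
\]
Changing one coordinate at a time proves the inequality.

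If $m\geq1$, then \eqref{eq:concave} and Proposition~\ref{prop:lower} give
\[
\Tr\bar\Sigma^f(r(\varepsilon))-\Tr\bar\Sigma^f(r(\varepsilon/2))\geq c\,\varepsilon^\alpha
\]
for small $\varepsilon$. No larger exponent is possible.

\section{Proof of Theorem~\ref{thm:cmdf}}\label{app:cmdf}

For each row $h$ of $H^{[i]}$, let $\bar y_{h,k}$ be the convex combination of the scalar measurements with row $h$, taken with the coefficients $Nl^{(L)}_{ij}/(w_{i,h}[R^u_j]_{tt})$. The two information increments of node $i$ are then $\sum_hw_{i,h}h^Th$ and $\sum_hw_{i,h}h^T\bar y_{h,k}$. So this node runs the Kalman filter for $(F,H^{[i]})$ with the nominal covariances $Q^u$ and $\diag(1/w_{i,h})$. Its mismatch ratio is $\kappa_i$.

The actual noise in $\bar y_{h,k}$ is a convex combination of sensor noises. Its variance therefore obeys the fixed upper bound. The number of channels is bounded, and so is $\|\Xi\|$. Only finitely many matrices $H^{[i]}$ can occur. The upper bound now follows from \eqref{eq:final}.

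For sharpness, fix the network, $i$ and $L$, and give the same nominal variance to all measurements with the same row. The convex coefficients then do not depend on these variances, so $\Xi$ is fixed. It is positive definite, because different rows $h$ combine disjoint sets of measurements. The numbers $1/w_{i,h}$ can be given arbitrary positive values. Proposition~\ref{prop:lower} therefore applies.

\end{document}
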